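# A SHORT COMPLEXITY PROOF FOR THE SCALED GAUSS–NEWTON DIRECTION IN SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk, Peng, Roos, and Terlaky [*SIAM J. Optim.*, 11 (2001), pp. 870–888] introduced the scaled Gauss–Newton direction for semidefinite optimization. For a small update method started at a strictly feasible, approximately centered pair, they obtained the iteration bound $\lceil 100\sqrt n\log(2.5n\mu^0/\epsilon)\rceil$. We give a short, self-contained proof of this bound for the same algorithm, parameters, and default step length, whenever the bound is positive. The proof rests on one observation: the least squares problem that defines the direction is a weighted projection, and each weight is at most $e^{\Phi/2}$, where $\Phi$ is the primal-dual barrier function. The analysis can then be carried out in terms of $\Phi$, with no need to estimate the proximity measure along the iterates. It also lowers the leading constant from 100 to 60.

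**Key words.** semidefinite optimization, interior point algorithms, Gauss–Newton direction, iteration complexity

**AMS subject classifications.** 90C22, 90C51

## 1. Introduction.

In semidefinite optimization (SDO), the linearized centering equations have in general no symmetric solution. Most primal-dual methods therefore symmetrize them. Kruk et al. [3] proposed solving them in the least squares sense instead. Kruk and Wolkowicz [4] later proved convergence of a short-step method of this kind, assuming strict complementarity, a unique optimum, and an estimate of the smallest singular value of the Jacobian.

De Klerk, Peng, Roos, and Terlaky [1] measured the least squares residual in a local norm, after Nesterov–Todd (NT) scaling [6]. This gives the scaled Gauss–Newton (SGN) direction. Their main result [1, Theorem 4.2] is a polynomial iteration bound for a small update method based on it, and we know of no other proof of that bound. The inner iterations of the method decrease a barrier function $\Phi$, but the estimates in [1] are expressed in a proximity measure $\delta$. The argument therefore has to pass back and forth between the two, using two-sided inequalities carried over from linear optimization [7].

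In this paper we estimate the direction in terms of $\Phi$ itself (section 3). It follows that a barrier parameter update raises $\Phi$ by at most $1/5$, while an inner iteration lowers it by at least $1/25$. Since $\Phi\ge0$, the iteration bound follows by addition (section 4). No result from the interior point literature is needed. Section 5 compares the two proofs and identifies the ideas taken from earlier work.

**Preliminaries.** Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. The primal and dual problems are

$$
\inf\{\operatorname{Tr}(CX):\ \operatorname{Tr}(A_iX)=b_i\ (1\le i\le m),\ X\succeq0\},
$$

$$
\sup\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.
$$

A feasible pair $(X,S)$ is *strictly feasible* if $X\succ0$ and $S\succ0$. For such a pair and $\mu>0$, the barrier function is

$$
\Phi(X,S,\mu)=\frac{\operatorname{Tr}(XS)}{\mu}-n-\log\det(XS)+n\log\mu .
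$$

We write $\langle A,B\rangle=\operatorname{Tr}(AB^T)$ and $\|A\|^2=\langle A,A\rangle$. We also use the function $\psi(t)=t-\log(1+t)$, which is nonnegative for $t>-1$ and increasing for $t\ge0$.

## 2. The search direction.

Fix a strictly feasible pair $(X,S)$ and $\mu>0$. The NT scaling matrix $D=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$ satisfies $DSD=X$. Put

$$
U:=\frac{D^{-1/2}XD^{-1/2}}{\sqrt\mu}=\frac{D^{1/2}SD^{1/2}}{\sqrt\mu},\qquad G:=U^{-1}-U,\qquad \delta(X,S,\mu):=\tfrac12\|G\|.
$$

Let $u_1,\dots,u_n>0$ be the eigenvalues of $U$. Since $U^2$ is similar to $XS/\mu$,

$$
\Phi=\sum_{i=1}^n\big(u_i^2-1-\log u_i^2\big)=\sum_{i=1}^n\psi(u_i^2-1)\ \ge\ 0. \tag{1}
$$

Within the space of symmetric matrices, let $\mathcal L^\perp$ be the span of the matrices $D^{1/2}A_iD^{1/2}$, and let $\mathcal L$ be its orthogonal complement. Define

$$
M(P,Q):=U^{-1/2}PU^{1/2}+U^{1/2}QU^{-1/2}\qquad(P\in\mathcal L,\ Q\in\mathcal L^\perp).
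$$

The scaled SGN direction of [1] is the solution $(D_X,D_S)$ of

$$
\min\big\{\|M(P,Q)-G\|^2:\ P\in\mathcal L,\ Q\in\mathcal L^\perp\big\}. \tag{LQ}
$$

The corresponding displacements are $\Delta X=\sqrt\mu\,D^{1/2}D_XD^{1/2}$ and $\Delta S=\sqrt\mu\,D^{-1/2}D_SD^{-1/2}$. They preserve the linear constraints of both problems.

**The least squares problem as a projection.** Problem (LQ) is invariant under an orthogonal change of basis, so we may take $U$, and hence $G$, to be diagonal. Then

$$
M(P,Q)_{ij}=\sqrt{u_j/u_i}\,P_{ij}+\sqrt{u_i/u_j}\,Q_{ij}.
$$

The diagonal of $M(P,Q)$ is that of $P+Q$, so

$$
\langle G,M(P,Q)\rangle=\langle G,P+Q\rangle. \tag{2}
$$

When the entries of $M(P,Q)$ are squared and added, the cross terms sum to $2\langle P,Q\rangle=0$. Since $P$ and $Q$ are symmetric, we obtain

$$
\|M(P,Q)\|^2=\sum_{i,j}w_{ij}\big(P_{ij}^2+Q_{ij}^2\big),\qquad w_{ij}:=\frac{u_i^2+u_j^2}{2u_iu_j}. \tag{3}
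$$

Thus $M$ is injective, and (LQ) has exactly one solution. The matrix $R_U:=M(D_X,D_S)$ is the orthogonal projection of $G$ onto the range of $M$. Writing $r:=\|R_U\|$ and using (2), we have

$$
r^2=\langle G,R_U\rangle=\langle G,D_X+D_S\rangle. \tag{4}
$$

## 3. Estimating the direction by the barrier function.

The weight $w_{ij}$ is the ratio of the arithmetic mean to the geometric mean of $u_i^2$ and $u_j^2$. The barrier function controls such ratios directly.

LEMMA 3.1. *For all $i$ and $j$ one has $w_{ij}\le e^{\Phi/2}$.*

*Proof.* For $i=j$ the weight is 1. For $i\ne j$, the inequality $\log t\le t-1$ and (1) give

$$
\log w_{ij}\le\frac{u_i^2+u_j^2}{2}-1-\log(u_iu_j)=\frac{\psi(u_i^2-1)+\psi(u_j^2-1)}{2}\le\frac\Phi2.\qquad\square
$$

The length of the direction in the norm of the barrier function is the number $h\geq 0$ given by

$$
h^2:=\|U^{-1/2}D_XU^{-1/2}\|^2+\|U^{-1/2}D_SU^{-1/2}\|^2=\sum_{i,j}\frac{(D_X)_{ij}^2+(D_S)_{ij}^2}{u_iu_j}.
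$$

The progress of a step will depend only on the ratio $r^2/h$, which we now estimate.

LEMMA 3.2. *If $\delta>0$, then $r>0$, $h>0$, and*

$$
\sigma:=\frac{r^2}{h}\ \ge\ e^{-\Phi/4}\,\frac{2\delta}{1+2\delta}.
$$

*Proof.* Split $G=P+Q$ with $P\in\mathcal L$ and $Q\in\mathcal L^\perp$. By (3) and Lemma 3.1, $\|M(P,Q)\|\le e^{\Phi/4}\|G\|$. Using (2) and the projection property of $R_U$, we get

$$
\|G\|^2=\langle G,M(P,Q)\rangle=\langle R_U,M(P,Q)\rangle\le r\,e^{\Phi/4}\|G\|.
$$

Hence $r\ge2\delta e^{-\Phi/4}>0$. In particular the direction is nonzero, so $h>0$.

Let $u=\min_iu_i$. Since $w_{ij}\ge u^2/(u_iu_j)$, equation (3) gives $h\le r/u$. The number 1 lies between $u$ and $1/u$, so $1/u\le1+|1/u-u|\le1+2\delta$. Therefore $\sigma\ge ru\ge r/(1+2\delta)$, and the lemma follows. $\square$

## 4. Complexity analysis of the primal-dual method.

We consider the method of [1, section 4].

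> **PATH FOLLOWING ALGORITHM.**
>
> **Input:** parameters $\tau>0$, $0<\theta<1$, $\epsilon>0$, $\mu^0>0$, and a strictly feasible pair $(X^0,S^0)$ with $\delta(X^0,S^0,\mu^0)\le\tau$.
>
> Set $(X,S,\mu):=(X^0,S^0,\mu^0)$. While $\operatorname{Tr}(XS)>\epsilon$, perform one of the following.
>
> - *Outer iteration*, if $\delta(X,S,\mu)\le\tau$: replace $\mu$ by $(1-\theta)\mu$.
> - *Inner iteration*, if $\delta(X,S,\mu)>\tau$: solve (LQ), choose a step length $\alpha$, and replace $(X,S)$ by $(X+\alpha\Delta X,\,S+\alpha\Delta S)$.

The step must keep the pair strictly feasible and make

$$
\Delta\Phi(\alpha):=\Phi(X,S,\mu)-\Phi(X+\alpha\Delta X,S+\alpha\Delta S,\mu)
$$

sufficiently large. The default step length of [1] is

$$
\bar\alpha:=\frac1h-\frac1{r^2+h}.
$$

We require only that

$$
\Delta\Phi(\alpha)\ge\min\{\Delta\Phi(\bar\alpha),\,1/25\}. \tag{5}
$$

This admits the default step, exact line search, and every rule that attains the decrease $0.062$ used in [1].

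The next lemma is the classical estimate for a damped step (see [2, 5, 7] and [1, section 4]). We include its proof.

LEMMA 4.1. *If $\delta>0$, the step $\bar\alpha$ yields a strictly feasible pair, and $\Delta\Phi(\bar\alpha)\ge\psi(\sigma)$.*

*Proof.* Let $t_1,\dots,t_{2n}$ be the eigenvalues of $U^{-1/2}D_XU^{-1/2}$ together with those of $U^{-1/2}D_SU^{-1/2}$. Then $\sum_kt_k^2=h^2$ and $\sum_kt_k=\langle U^{-1},D_X+D_S\rangle$. Put $a:=\bar\alpha h=\sigma/(1+\sigma)$. Since $|\bar\alpha t_k|\le a<1$, the matrices $U+\bar\alpha D_X$ and $U+\bar\alpha D_S$ are positive definite, which proves strict feasibility.

By $\langle D_X,D_S\rangle=0$ and (4),

$$
\Delta\Phi(\bar\alpha)=-\bar\alpha\langle U,D_X+D_S\rangle+\sum_k\log(1+\bar\alpha t_k)=\bar\alpha r^2-\sum_k\psi(\bar\alpha t_k).
$$

For $p\ge2$ we have $\sum_k|\bar\alpha t_k|^p\le a^p$. The power series of $\psi$ therefore gives

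$$
\sum_k\psi(\bar\alpha t_k)\le\sum_{p\ge2}\frac{a^p}{p}=-a-\log(1-a).
$$

As $\bar\alpha r^2=a\sigma$, we conclude that

$$
\Delta\Phi(\bar\alpha)\ge a(\sigma+1)+\log(1-a)=\sigma-\log(1+\sigma).\qquad\square
$$

**Small update methods.** We now take the parameters of [1],

$$
\tau=\frac12,\qquad\theta=\frac1{10\sqrt n}.
$$

LEMMA 4.2. *If $\delta(X,S,\mu)\le\frac12$, then*

$$
\Phi(X,S,\mu)\le1,\qquad\operatorname{Tr}(XS)\le\tfrac43(n+1)\mu,\qquad\Phi(X,S,(1-\theta)\mu)\le\Phi(X,S,\mu)+\tfrac15 .
$$

*Proof.* Substituting $-\log u_i^2\le u_i^{-2}-1$ in (1) gives $\Phi\le\|G\|^2\le1$. Next, let $T:=\operatorname{Tr}(XS)/\mu=\|U\|^2$. By the Cauchy–Schwarz inequality,

$$
T-n=-\langle U,G\rangle\le\sqrt T\le1+T/4 .
$$

Hence $T\le\frac43(n+1)\le\frac83n$, and so $T-n\le\sqrt T\le1.7\sqrt n$. Since $\log(1-\theta)\le-\theta$, the update of $\mu$ changes $\Phi$ by

$$
\frac{\theta T}{1-\theta}+n\log(1-\theta)\le\frac{\theta(T-n)+n\theta^2}{1-\theta}\le\frac{0.17+0.01}{0.9}=\frac15.\qquad\square
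$$

THEOREM 4.1. *Let $\tau=\frac12$ and $\theta=\frac1{10\sqrt n}$, and let the step lengths satisfy* (5). *If $\operatorname{Tr}(X^0S^0)>\epsilon$, the algorithm stops after fewer than*

$$
31+60\sqrt n\,\ell,\qquad\text{where}\quad\ell:=\log\frac{4(n+1)\mu^0}{3\epsilon}>0,
$$

*iterations, inner and outer counted together.*

*Proof.* By Lemma 4.2, $\Phi\le1$ at the start and $\Phi\le6/5$ after every outer iteration. If an inner iteration begins with $\Phi\le6/5$, then $2\delta>1$ and Lemma 3.2 give $\sigma>\frac12e^{-0.3}>\frac13$. By Lemma 4.1,

$$
\Delta\Phi(\bar\alpha)>\psi(1/3)\ge\frac1{18}-\frac1{81}>\frac1{25}.
$$

By (5) and induction, $\Phi\le6/5$ throughout, and every inner iteration lowers $\Phi$ by at least $1/25$.

Consider any nonempty initial part of the run, with $K$ outer and $J$ inner iterations. The first iteration is an outer one, so $K\ge1$. Adding the changes in $\Phi$ gives

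$$
0\le\Phi\le1+\frac K5-\frac J{25},\qquad\text{whence}\qquad J+K\le25+6K .
$$

When the $K$th outer iteration begins, Lemma 4.2 gives

$$
\epsilon<\operatorname{Tr}(XS)\le\tfrac43(n+1)(1-\theta)^{K-1}\mu^0\le\tfrac43(n+1)\mu^0e^{-\theta(K-1)}.
$$

Thus $0\le K-1<10\sqrt n\,\ell$, and the theorem follows. $\square$

It remains to compare constants with [1, Theorem 4.2]. That theorem counts inner iterations, and it tacitly assumes that its bound is positive, that is, $\epsilon<2.5n\mu^0$.

COROLLARY 4.1 (the theorem of de Klerk, Peng, Roos, and Terlaky). *Let $\tau=\frac12$, $\theta=\frac1{10\sqrt n}$, and $\epsilon<2.5n\mu^0$. If every step satisfies $\Delta\Phi(\alpha)\ge\Delta\Phi(\bar\alpha)$, the algorithm stops after at most*

$$
\left\lceil100\sqrt n\,\log\frac{2.5n\mu^0}{\epsilon}\right\rceil
$$

*inner iterations. If $n\ge2$ or $\epsilon\le\mu^0$, the weaker condition* (5) *suffices, and the bound holds for inner and outer iterations together.*

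*Proof.* We may assume $\operatorname{Tr}(X^0S^0)>\epsilon$, since otherwise no iteration takes place. If $n\ge2$, then $\frac43(n+1)\le2n$, and so

$$
100\sqrt n\log\frac{2.5n\mu^0}{\epsilon}\ge100\sqrt2\log1.25+100\sqrt n\,\ell>31+60\sqrt n\,\ell .
$$

If $n=1$ and $\epsilon\le\mu^0$, the corresponding comparison follows from $31+60\log\frac83<91<100\log2.5$. In both cases Theorem 4.1 gives the result.

Finally, let $n=1$ and $\epsilon>\mu^0$. The first inner iteration, if there is one, begins when outer iterations have increased the scalar $U$ beyond the interval $\{\delta\le\frac12\}$. Hence $U>1$. One of $D_X,D_S$ equals $G$ and the other is zero, so $r=U-1/U$, $h=r/U$, and $\bar\alpha=1$. The default step gives $XS=\mu U(U+G)=\mu$, that is, $\Phi=0$, and so does any step that is at least as good. Since $\mu<\mu^0<\epsilon$, the algorithm stops after this one inner iteration. $\square$

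REMARK 4.1. The restrictions in the corollary cannot be dropped. Take $n=1$, $\mu^0=1$, and $X^0S^0=2.6$. For $\epsilon=2.5$ the displayed bound is 0, but an inner iteration is needed. For $\epsilon=2.49$ the bound is 1. A shortened first step to $XS=2.5$ then lowers $\Phi$ by more than $0.07$, yet a second inner iteration is needed.

REMARK 4.2. The argument also covers the parameters mentioned in [1, Remark 4.1]. Fix $\tau,c>0$ and let $\theta=c/\sqrt n\le\frac12$. When $\delta\le\tau$, the proof of Lemma 4.2 gives $\Phi\le4\tau^2$ and $T-n\le2\tau\sqrt T$, so $\sqrt T\le\sqrt n+2\tau$. An outer iteration therefore raises $\Phi$ by at most $\beta:=4c\tau(1+2\tau)+2c^2$. Each default step lowers it by at least

$$
\psi\Big(e^{-\tau^2-\beta/4}\,\frac{2\tau}{1+2\tau}\Big).
$$

Neither quantity depends on $n$. For $\epsilon\le n\mu^0/2$, the same count gives $O(\sqrt n\log(n\mu^0/\epsilon))$ iterations.

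## 5. Relation to earlier analyses.

Several ingredients above come from [1]. These are the identity (4), the vanishing of the cross terms in (3), the comparison of $h$ with $r$ through the smallest eigenvalue of $U$, and Lemma 4.1. The trial point $(P,Q)$ in Lemma 3.2 is the NT direction, a damped version of which serves the same purpose in [1, section 3].

The ratio of the arithmetic and geometric means of all $n$ complementarity products is a classical measure of centrality, underlying the potential function of Tanabe [8] and Todd and Ye [9]. Charging all iterations to one nonnegative function is likewise familiar from potential reduction methods. What we add is the observation that the SGN weights are such ratios for pairs of eigenvalues, together with the resulting estimate in Lemma 3.2. This removes three parts of the original proof.

1. *The residual estimate.* In [1] the residual is split into symmetric and skew-symmetric parts. The latter is bounded by a separate matrix inequality [1, Lemma 3.1], and the result is optimized over a class of trial directions. Here Lemma 3.1 and one application of the Cauchy–Schwarz inequality suffice.

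2. *The conversions between $\delta$ and $\Phi$.* In [1] one bounds $\delta$ after the update of $\mu$, converts this into a bound on $\Phi$, and converts back to bound $\delta$ during the inner iterations. A third conversion determines when those iterations end. This uses [7, Lemma IV.36], the two-sided estimate [1, Lemma 4.3], whose proof for SDO is omitted there, and a numerical inversion of that estimate. The bound in Lemma 3.2 *increases* with $\delta$ for fixed $\Phi$, so no upper bound on $\delta$ is needed during inner iterations. Only the elementary inequality $\Phi\le4\delta^2$ remains.

3. *The count for each value of $\mu$.* We do not determine a level of $\Phi$ below which the inner iterations must end. The inequality $\Phi\ge0$ is applied once, to the whole run.

## 6. Conclusions.

The small update bound for the SGN direction follows from the inequality $w_{ij}\le e^{\Phi/2}$, the standard estimate for a damped step, and a count of the changes in $\Phi$. The argument uses the fact that small updates keep $\Phi$ bounded by a constant. After a large update $\Phi$ may be of order $n$, and the factor $e^{-\Phi/4}$ in Lemma 3.2 is then exponentially small. Our proof therefore does not settle the question, raised in [1], of the complexity of large update methods.
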